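# Unlimited Replay Cannot Beat the $\epsilon^{-3}$ Sample Complexity of Monotonic Policy Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Off-policy trust region methods replay stored episodes in order to improve a policy monotonically with less interaction. We determine how much replay can save under arbitrary smooth parameterization. The setting is very favorable to replay: the policy class is known, every importance weight lies in $[1/2,3/2]$ and has bounded derivatives, and memory and computation are unlimited. Checking that a given policy is approximately $\epsilon$-stationary then takes $O(\epsilon^{-2})$ episodes. We prove that finding such a policy can take $\Omega(\epsilon^{-3}/\log(1/\epsilon))$ episodes. Up to logarithms, this matches a monotonic method that uses each episode in only one update. The bound holds even when the off-policy surrogate is exact and the advantages are known. It follows from a general theorem: the dimension-free sample complexity of finding stationary points of smooth nonconvex objectives is $\tilde\Theta(\epsilon^{-3})$, even when each sample reveals its entire objective function.**

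***Index Terms*—Experience replay, lower bound, monotonic improvement, nonconvex optimization, sample complexity.**

## I. Introduction

Conservative policy iteration [1] and trust region policy optimization (TRPO) [2] make monotonic progress by maximizing a lower bound on performance. Both need fresh data after each update. Meng *et al.* [3] extended the bound to data from earlier policies and reported substantial savings in interaction, and a related approach was developed in [4]. The guarantee in [3] concerns exact expectations, and the complexity of convergence was left open. The underlying question is how much interaction replay can save.

Two kinds of upper bounds are known for reaching a policy gradient of norm at most $\epsilon$. Variance reduction needs $O(\epsilon^{-3})$ samples, independently of the number $d$ of parameters [5], [6]. Reusing all the data gives $\tilde O(\epsilon^{-2})$ samples times a factor that grows with $d$ [7], [8]. Policy networks can have far more parameters than there are episodes, so it matters whether this factor can be removed.

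The same question arises in stochastic optimization. Foster *et al.* [9] distinguish a *local* oracle, which returns derivatives at a queried point, from a *global* oracle, which returns an entire sample function. Unlimited replay with a known policy class corresponds to the global oracle. For convex problems, they obtain the rate $\tilde\Theta(\epsilon^{-2})$.

For nonconvex problems, Arjevani *et al.* [10] prove an $\Omega(\epsilon^{-3})$ lower bound on local oracle calls under mean-squared smoothness. Their construction hides a rotation, which a completely known sample function would reveal. Lower bounds that allow saved samples to be queried again [10], [11] still use local oracles, and lower bounds for policy gradient methods appear in [12] and [13]. As observed in [14], the bound of [10] does not formally cover methods that reuse samples adaptively under stronger assumptions on each sample. To our knowledge, the exponent for the global oracle with individually smooth samples was known only to lie between 2 and 3.

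We show that it equals 3. This article makes two contributions.

1) We prove an $\Omega(\epsilon^{-3}/\log(1/\epsilon))$ lower bound on the number of completely observed sample functions needed to find a stationary point. It holds even when every sample has bounded derivatives up to any fixed order.
2) We deduce that monotonic policy optimization with unlimited replay has dimension-free sample complexity $\tilde\Theta(\epsilon^{-3})$. In the worst case, replay therefore saves at most logarithmic factors over a single pass with variance reduction.

## II. Notation and Background

We write $|\cdot|$ for the Euclidean norm and measure higher derivatives by their multilinear operator norms. An integer $q\ge2$ is fixed throughout. The symbols $c$ and $C$ denote positive constants that depend only on $q$ and may change between lines.

### A. Off-Policy Optimization

Consider a Markov decision process (MDP) with rewards in $[0,1]$ and discount factor $\gamma\in(0,1)$. Let $\eta(\pi)$ be the expected discounted return. For policies $\pi_\theta$ with $\theta\in\mathbb R^d$, put $J(\theta)=(1-\gamma)\eta(\pi_\theta)\in[0,1]$. The initial parameter is $0$.

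Given a behavior policy $\mu$ with discounted visitation measure $\rho_\mu$, the surrogate of [3] is

$$L_{\pi,\mu}(\tilde\pi)=\eta(\pi)+\int\rho_\mu(ds)\sum_a\tilde\pi(a|s)A_\pi(s,a),\tag{1}$$

where $A_\pi$ is the advantage function.

An *episode* $\tau$ is a trajectory that is stopped after each step with probability $1-\gamma$. If $R(\tau)$ is its last reward, then

$$J(\theta)=\mathbb E_{\tau\sim\mu}[W_\theta(\tau)R(\tau)],\qquad W_\theta(\tau)=\prod_{(s,a)\text{ in }\tau}\frac{\pi_\theta(a|s)}{\mu(a|s)}.\tag{2}$$

### B. Learning With Unlimited Replay

*Definition 1:* An instance is *regular* if, for every possible episode and every $\theta$, we have $W_\theta(\tau)\in[1/2,3/2]$ and the derivatives of $\theta\mapsto W_\theta(\tau)$ of orders $1,\dots,q$ have norm at most one.

In a regular instance, data from $\mu$ never become stale.

*Definition 2:* A parameter $\theta$ is an *$\epsilon$-solution* if $|\nabla J(\theta)|\le\epsilon$ and $J(\theta)\ge J(0)$.

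Any monotonic method that reaches an $\epsilon$-stationary policy produces an $\epsilon$-solution.

A *learner* knows the policy class and $\mu$. It collects $N$ episodes under any adaptively chosen policies and then outputs a parameter. It may randomize, and its memory and computation are unrestricted. Its intermediate policies need not be monotonic.

## III. Lower Bound on Sample Complexity

### A. Main Results

*Theorem 1:* Let $\epsilon\le c$ and $\ln d\ge C\ln^2(1/\epsilon)$. There are a policy class with $d$ parameters, a behavior policy, and a family of MDPs, all regular, with the following property. Every learner that uses

$$N\le\frac{c}{\epsilon^2}\cdot\frac{\min\{1/\epsilon,\ \ln d\}}{\ln(1/\epsilon)}\tag{3}$$

episodes finds an $\epsilon$-solution with probability at most $1/10$ on some member of the family.

The MDPs differ only in their initial state distributions. In each of them, $A_\pi$ is known and $L_{\pi,\mu}(\tilde\pi)=\eta(\tilde\pi)$ for all $\pi,\tilde\pi$.

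For $\ln d\ge1/\epsilon$, the right-hand side of (3) is $c\epsilon^{-3}/\ln(1/\epsilon)$. Theorem 1 is derived in Section V from the following result, which places no condition on the value of the output.

*Theorem 2:* Let $\epsilon$ and $d$ be as in Theorem 1. There is a known family of smooth functions $f(\cdot\,;z):\mathbb R^d\to\mathbb R$ with the following properties.

1) For every $z$, the derivatives of orders $1,\dots,q$ have norm at most one, and $\sup_\theta f(\theta;z)-f(0;z)\le1$.
2) For every $N$ satisfying (3) and every randomized estimator $\hat\theta(z_1,\dots,z_N)$, there is a distribution $P$ such that, for independent $z_i\sim P$ and $F=\mathbb E_{z\sim P}f(\cdot\,;z)$,
$$\Pr\big[|\nabla F(\hat\theta)|\le\epsilon\big]\le1/10.$$

### B. Outline of the Construction

Each sample reveals an $\epsilon^2$ fraction of the dimensions of a hidden vector $u$. After order $T\epsilon^{-2}$ samples, a fraction $2^{-T}$ is still unobserved. This is a version of the coupon collector effect behind the logarithm in matrix concentration [15]. We build an objective all of whose $\epsilon$-stationary points encode $u$ to accuracy about $e^{-T}$, with $T$ close to $1/\epsilon$.

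To make exponentially small errors visible to a smooth function, we use a latent space whose metric expands exponentially with a depth variable $t$. Such geometry has been used in lower bounds for Riemannian optimization [16], [17]. We embed it in Euclidean space with random Fourier features [18].

The natural objective is $\epsilon(t-e^{2t}|x-u|^2)$, but its sample version has curvature of order $1/\epsilon$. This is the main obstacle. We overcome it with two guesses of $u$ and a periodic clock. At each phase, one guess is slow to move and serves as a control variate for the other, as in [19]. Their roles alternate, and their weights are chosen so that the clock cannot stall.

## IV. Hard Objective Function

Let $\delta$ be sufficiently small, with $1/\delta$ an integer. Set

$$L=\ln(1/\delta),\quad \alpha=\delta L,\quad p=\delta^2,\quad k=2\delta^{-8},\quad m=k^T,\tag{4}$$

where $T$ is an integer with $8L\le T\le1/\alpha$. Eventually $\delta$ will be a constant multiple of $\epsilon$.

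### A. Hidden Vector

Identify $\mathbb R^m$ with $(\mathbb R^k)^{\otimes T}$. Choose one of the $T$ factors uniformly, and choose a uniformly random subspace of dimension $pk$ in it. Let $\Pi$ act as the orthogonal projection onto that subspace in the chosen factor and as the identity in the others. Put $D=\Pi/p$. For $u\in\mathbb R^m$, let $P_u$ be the law of $z=(\Pi,\Pi u)$.

*Lemma 1:*

(a) For all fixed $v,w\in\mathbb R^m$,
$$\mathbb E\langle v,(D-I)w\rangle^2\le\delta^6|v|^2|w|^2.$$

(b) Let $N\le T/(4p)$. For every randomized estimator $\hat u$ based on $N$ samples from $P_u$, there is $u$ with $|u|\le2\delta^4$ such that $\Pr[|\hat u-u|\le Le^{-T}]\le1/10$.

The proof is given in Appendix A.

### B. Latent Space and Its Embedding

Fix a smooth nondecreasing function $S$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define

$$\bar t=\int_0^tS(s+2)S(T+1-s)\,ds,\qquad \sigma(t)=\int_0^tS(s+2)S(2-s)\,ds.$$

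Thus $\bar t=t$ on $[-1,T]$, and $-2\le\bar t\le T+1$. The function $\sigma$ is the identity on $[-1,1]$, is locally constant outside $[-2,2]$, and satisfies $|\sigma|\le2$.

Let $I_1=[0,0.1]$ and $I_2=[0.5,0.6]$, taken modulo one. For $i=1,2$, fix smooth functions of period one as follows.

- The weight $\beta_i$ takes values in $[1,2]$ and has derivative $-1$ outside $I_i$.
- The function $b_i$ takes values in $[0,1]$, vanishes on $I_i$, and equals $1$ at distance at least $0.1$ from $I_i$.
- The functions $\chi_i\ge0$ satisfy $\chi_1+\chi_2=1$, and $\chi_i$ vanishes within distance $0.15$ of $I_i$.

A latent point is $\xi=(t,\phi,x_1,x_2)\in\mathbb R^2\times\mathbb R^m\times\mathbb R^m$. It consists of a depth, a clock, and two guesses of $u$. **The periodic functions are always evaluated at $\phi/L$.** Define local norms by

$$h_i=\bar t+2L\,S\!\left(\frac{t-4}{L}\right)b_i,\qquad \|v\|_\xi^2=v_t^2+v_\phi^2+\sum_{i=1}^2e^{2h_i}|v_i|^2.\tag{5}$$

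The derivatives of $h_i$ of orders $1,\dots,q+1$ are bounded by $C$. In particular, the norms at $\xi$ and $\tilde\xi$ agree within a constant factor when $\|\tilde\xi-\xi\|_\xi\le1$.

Call a map from the latent space to a Euclidean space *tame* if, at every $\xi$, its derivatives of orders $1,\dots,q+1$ are bounded by $C$ with respect to $\|\cdot\|_\xi$.

*Lemma 2:* There is a smooth tame map $\iota(\xi)=(\xi,Y(\xi))\in\mathbb R^{d_0}$, with $\ln d_0\le CTL$ and $Y=0$ for $t\le4$, that has the following properties. Let $\varrho(\theta)$ be the distance from $\theta$ to the image of $\iota$. There is a constant $\varrho_0>0$ such that, when $\varrho(\theta)<\varrho_0$:

(a) The nearest point $\iota(\xi(\theta))$ is unique and depends smoothly on $\theta$. The derivatives of $\xi(\theta)$ of orders $1,\dots,q$ are bounded by $C$, with outputs measured in $\|\cdot\|_{\xi(\theta)}$.

(b) With $\xi=\xi(\theta)$ and $n=\theta-\iota(\xi)$,
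$$\nabla\varrho^2=2n,\qquad \iota'(\xi)^\top n=0,\qquad \xi'(\theta)n=0,\qquad \|\xi'(\theta)\iota'(\xi)-I\|_\xi\le C\varrho.$$

The proof is given in Appendix B. The map $\iota$ does not depend on $u$.

### C. Sample Objectives

Put $\lambda=e^{\bar t}/L$, and define the scaled errors and their weighted size by

$$r_i=\lambda(x_i-u),\qquad Q=\beta_1|r_1|^2+\beta_2|r_2|^2.\tag{6}$$

For $j\in\{1,2\}$, write $i=3-j$ and $w=r_i-r_j$, and define

$$\begin{aligned}
P_j&=|w|^2+\langle r_j,Dr_j\rangle,\\
Q_j&=\beta_i\big(|w|^2+2\langle w,Dr_j\rangle\big)+(\beta_1+\beta_2)\langle r_j,Dr_j\rangle,\\
G_{D,u}&=1+\sum_{j=1}^2\chi_j\,S(4-P_j)\big(3+2\alpha\bar t-\sigma(\alpha Q_j)\big).
\end{aligned}\tag{7}$$

We also use (7) with the identity in place of $D$, in which case $Q_1=Q_2=Q$. In both cases $1\le G_{D,u}\le9$.

The vector $w$ does not depend on $u$, and $\langle r_j,Dr_j\rangle=p|Dr_j|^2$ when $D=\Pi/p$. Hence $G_{D,u}$ is determined by the sample $z$. So is

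$$G_z=(1-\nu)G_{I,0}+\nu\,G_{D,u},\qquad \nu=S(t-L-4).\tag{8}$$

We extend $G_z$ to $\mathbb R^{d_0}$ by placing it on a tube, outside of which the slope leads back to the entrance. This device is familiar from path-following lower bounds [20].

Let $\varrho_1<\min\{\varrho_0,1\}$ and $\kappa<1/2$ be small positive constants. Put
$$B(\varrho)=\exp\!\big(1-(1-\varrho^2/\varrho_1^2)^{-1}\big)\quad\text{for }\varrho<\varrho_1,$$
and $B(\varrho)=0$ otherwise. In the ambient coordinates $\theta=(t,\phi,x_1,x_2,y)$, let

$$V_u(\theta)=-\alpha\sqrt{1+t^2}-\kappa\delta\sqrt{1+|x_1-u|^2+|x_2-u|^2}-\kappa\delta\sqrt{1+|y|^2}.$$

The sample objective and its idealization are

$$f_z(\theta)=V_0(\theta)+B(\varrho(\theta))\,G_z(\xi(\theta)),\qquad F_u^\circ(\theta)=V_u(\theta)+B(\varrho(\theta))\,G_{I,u}(\xi(\theta)).\tag{9}$$

The second terms are zero outside the tube. Since $0=\iota(0)$,

$$V_0\le f_z\le V_0+9\le9,\qquad f_z(0)\ge0.\tag{10}$$

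*Lemma 3:* The derivatives of $f_z$ and $F_u^\circ$ of orders $1,\dots,q$ are bounded by $C$, uniformly in $z$ and $u$. If $|u|\le2\delta^4$ and $F_u=\mathbb E_{z\sim P_u}f_z$, then
$$\sup_\theta|\nabla F_u(\theta)-\nabla F_u^\circ(\theta)|\le C\delta^{3/2}.$$

*Lemma 4:* The constants $\varrho_1$, $\kappa$, and $c_*>0$ can be chosen so that $|\nabla F_u^\circ(\theta)|\le c_*\delta$ implies that $\varrho(\theta)<\varrho_1$ and that the $x_1$ component of $\xi(\theta)$ is within $Le^{-T}$ of $u$.

These lemmas are proved in Appendices C and D.

### D. Proof of Theorem 2

Take $f(\cdot\,;z)=f_z/C_1$ for a large constant $C_1\ge10$. Property 1) follows from Lemma 3 and (10).

Choose $\delta$, with $1/\delta$ an integer, so that $\epsilon\le c_*\delta/(2C_1)\le2\epsilon$. Set

$$T=\left\lfloor\min\{1/\alpha,\ c\ln d/L\}\right\rfloor.$$

The hypotheses give $T\ge8L$ and $d_0\le d$. The functions ignore the remaining $d-d_0$ coordinates.

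Given an estimator $\hat\theta$, let $\hat u$ be the $x_1$ component of $\xi(\hat\theta)$, or zero if $\hat\theta$ is outside the tube. Suppose that $|u|\le2\delta^4$ and that $\hat\theta$ is $\epsilon$-stationary for $F_u/C_1$. Lemma 3 gives

$$|\nabla F_u^\circ(\hat\theta)|\le c_*\delta/2+C\delta^{3/2}\le c_*\delta.$$

Lemma 4 then gives $|\hat u-u|\le Le^{-T}$. By Lemma 1(b), this has probability at most $1/10$ for some such $u$ whenever $N\le T/(4\delta^2)$. Condition (3) implies the last inequality. ∎

## V. Consequences for Off-Policy Optimization

### A. Proof of Theorem 1

The initial state is $z\sim P_u$, and the actions are $0$ and $1$. Action $a$ earns reward $a$ and leads to an absorbing state in which both actions earn reward $a$. The behavior policy is uniform. Every $\pi_\theta$ is uniform at the absorbing states, and

$$\pi_\theta(1|z)=\frac12+\frac18\,\sigma\!\big(f_z(\theta)/C_2\big).\tag{11}$$

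The episode weight is $2\pi_\theta(a_0|z)$. By Lemma 3, the instance is regular for a large constant $C_2\ge10$. Moreover, $J(\theta)=\mathbb E_z\pi_\theta(1|z)$.

If $V_0(\theta)<-9$, then (10) gives $J(\theta)<1/2\le J(0)$. Thus, at an $\epsilon$-solution, $|f_z(\theta)|\le9$ for every $z$. The function $\sigma$ then acts as the identity in (11), so
$$\nabla J(\theta)=\nabla F_u(\theta)/(8C_2).$$

An episode under any policy can be simulated from its initial state. Every learner is therefore a randomized estimator based on $N$ independent samples from $P_u$. The argument of Section IV-D, with $8C_2$ in place of $C_1$, proves the lower bound.

Finally, $A_\pi(z,a)=(a-\pi(1|z))/(1-\gamma)$, and the advantages vanish at the absorbing states. The visitation measure on the initial states is $P_u$ under every policy. Substitution into (1) gives $L_{\pi,\mu}(\tilde\pi)=\eta(\tilde\pi)$. ∎

### B. A Matching Monotonic Method

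The upper bound is attained by the normalized SPIDER method of Fang *et al.* [5], applied to (2). We include its short analysis to show that it is monotonic.

> **Algorithm 1** Single-Pass Off-Policy Ascent
>
> **Require:** accuracy $\epsilon\in(0,1)$, failure probability $\omega$
>
> Set $\theta_0=0$, $\ell=192\ln(20/(\omega\epsilon^2))$, and $g_\theta=R\,\nabla W_\theta$.
>
> **for** $s=0,1,\dots,\lfloor8/\epsilon^2\rfloor$ **do**
> 1. If $\lceil1/\epsilon\rceil$ divides $s$, let $v_s$ be the mean of $g_{\theta_s}$ over $\lceil\ell/\epsilon^2\rceil$ new episodes of $\mu$.
> 2. Otherwise, let $v_s$ be $v_{s-1}$ plus the mean of $g_{\theta_s}-g_{\theta_{s-1}}$ over $\lceil\ell/\epsilon\rceil$ new episodes of $\mu$.
> 3. If $|v_s|\le3\epsilon/4$, return $\theta_s$. Otherwise, set $\theta_{s+1}=\theta_s+\epsilon v_s/(2|v_s|)$.

*Proposition 1:* On every regular instance, Algorithm 1 uses $O(\epsilon^{-3}\ln(20/(\omega\epsilon)))$ episodes. With probability at least $1-\omega$, every update increases $J$ by at least $\epsilon^2/8$ and the output is an $\epsilon$-solution.

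*Proof:* The error $v_s-\nabla J(\theta_s)$ is a sum of martingale differences, one for each episode since the last execution of step 1. The squares of their almost sure norm bounds sum to at most $6\epsilon^2/\ell$.

For a Hilbert space martingale with this sum at most $b^2$, the probability of norm at least $x$ is at most $2e^{-x^2/(2b^2)}$ [21]. There are at most $10/\epsilon^2$ iterations. Hence all errors are at most $\epsilon/4$ with probability at least $1-\omega$.

On this event, the 1-Lipschitz gradient of $J$ gives each update a gain greater than $\epsilon^2/4-\epsilon^2/8$. Since $J\in[0,1]$, the algorithm returns within the loop, and then $|\nabla J(\theta_s)|\le\epsilon$. Summing the batch sizes gives the episode count. ∎

### C. Comparison With Earlier Bounds

Table I places the result among the known bounds. Theorem 1 and Proposition 1 differ by a factor $O(\log^2(1/\epsilon))$. Theorem 1 also shows that no $\tilde O(\epsilon^{-2})$ guarantee for regular instances can be independent of the dimension.

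**TABLE I.** Bounds for finding an $\epsilon$-stationary point

| Result | Access to a sample | Quantity counted | Bound |
|---|---|---|---|
| Variance reduction [5], [6] | Two gradients | Samples | $O(\epsilon^{-3})$ |
| Uniform convergence, as in [7] | Unlimited | Samples | $\tilde O(d\epsilon^{-2})$ |
| Convex lower bound [9] | Unlimited | Samples | $\Omega(\epsilon^{-2})$ |
| Mean-squared smoothness [10] | Local | Oracle calls | $\Omega(\epsilon^{-3})$ |
| **Theorems 1 and 2** | **Unlimited** | **Samples** | $\tilde\Omega(\epsilon^{-3})$ |

## VI. Conclusion

We have determined the dimension-free sample complexity of monotonic policy optimization with unlimited replay, up to logarithmic factors. The exponent is 3, although a single policy gradient can be estimated with exponent 2. The hard instances have no surrogate bias, critic error, or large importance weights. Any general guarantee with a better exponent must therefore use further restrictions on the problem, such as the size or structure of the policy class.

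The result is a worst-case statement, and the full $\epsilon^{-3}$ bound uses $d=e^{O(1/\epsilon)}$ parameters. We do not determine the complexity when $d$ is polynomial in $1/\epsilon$. In particular, it remains open whether the logarithmic dependence on $d$ in (3) can be attained.

## Appendix A
## Proof of Lemma 1

*(a)* Condition on the chosen factor, and let $\Pi_0$ be the random projection in $\mathbb R^k$. The matrix $\Pi_0-pI$ is symmetric and traceless, and its squared Frobenius norm is at most $pk$. Its law is invariant under orthogonal conjugation.

The traceless symmetric matrices form an irreducible representation of the orthogonal group, of dimension $(k-1)(k+2)/2\ge k^2/2$. The second moment operator of $\Pi_0-pI$ is therefore scalar on this space. For every matrix $M$, it follows that

$$\mathbb E\big(\operatorname{tr}((\Pi_0-pI)M)\big)^2\le\frac{2p}{k}\|M\|_F^2.$$

Unfold $v$ and $w$ into $k\times(m/k)$ matrices $\mathsf V$ and $\mathsf W$. Take $M=\mathsf W\mathsf V^\top$, so that $\|M\|_F\le|v||w|$. Dividing by $p^2$ gives the claim, since $2/(pk)=\delta^6$.

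*(b)* Draw $u\sim\mathcal N(0,\delta^8I/m)$. Each factor is chosen at most $1/(4p)$ times in expectation. By the Chernoff bound, every factor is chosen at most $1/(2p)$ times, except with probability $Te^{-1/(12p)}$.

Condition on projections for which this holds. In each factor, the orthogonal complement of the observed subspaces has dimension at least $k/2$. The tensor product $\mathcal K$ of these complements has dimension $m'\ge m2^{-T}$, and every observed projection annihilates it.

The component of $u$ in $\mathcal K$ is thus independent of the observations and of $\hat u$. Among balls of a given radius, a centered isotropic Gaussian gives the largest probability to the ball at the origin. With Chebyshev's inequality, this yields

$$\Pr\big[|\hat u-u|\le\tfrac12\delta^42^{-T/2}\big]\le\Pr[\chi^2_{m'}\le m'/4]\le4/m'.$$

Since $T\ge8L$, we have $Le^{-T}\le\frac12\delta^42^{-T/2}$. Also, $\Pr[|u|>2\delta^4]\le1/m$. All three probabilities tend to zero with $\delta$. Conditioning the prior on $|u|\le2\delta^4$ and averaging proves the claim. ∎

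## Appendix B
## Proof of Lemma 2

*Step 1: A feature map.* Put $K=\lceil T+2L\rceil+1$. We construct a map $\Phi$ from $\mathbb R^m$ to a unit sphere, with derivatives of orders $1,\dots,q+1$ bounded by $C$, such that

$$|\Phi(x)-\Phi(\tilde x)|\ge c\min\{1,|x-\tilde x|\}\quad\text{whenever }|x-\tilde x|\le e^K.\tag{12}$$

Let $\omega_1,\dots,\omega_M$ be independent and uniform on $[-1,1]^m$. Following [18], set

$$\Phi(x)=M^{-1/2}\big(\cos\langle\omega_l,x\rangle,\ \sin\langle\omega_l,x\rangle\big)_{l\le M}.$$

For a unit vector $v$, we have $\mathbb E\langle\omega,v\rangle^2=1/3$ and $\mathbb E\langle\omega,v\rangle^{2q+2}\le C$. For any $x$,

$$\mathbb E\cos\langle\omega,x\rangle=\prod_l\frac{\sin x_l}{x_l}\le e^{-c\min\{1,|x|^2\}}.$$

The three integrands are bounded by $Cm^{q+1}$ and are $Cm^{q+1}$-Lipschitz, for $|v|\le1$ and $|x|\le e^K$ respectively. Apply Hoeffding's inequality on nets of size $(Cm^{q+1}e^K)^m$. With $M=\lceil Cm^{2q+3}(K+\ln m)\rceil$, some choice of frequencies makes all three empirical means uniformly accurate to any prescribed constant. Fix such a choice.

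The empirical moment of order $2q+2$ and Hölder's inequality give the derivative bounds. Moreover,

$$|\Phi(x)-\Phi(\tilde x)|^2=\frac2M\sum_l\big(1-\cos\langle\omega_l,x-\tilde x\rangle\big).$$

For $|x-\tilde x|$ below a small constant, (12) follows from $1-\cos s\ge s^2/2-s^4/24$ and the moment bounds. Above that constant, it follows from the uniform approximation of the cosine mean.

*Step 2: The embedding.* Let $\psi(s)=S(2s+2)S(2-2s)$. This function equals $1$ on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. Define

$$Y(\xi)=\big(\psi(h_i-j)\,\Phi(e^jx_i)\big)_{i=1,2;\ 5\le j\le K}.$$

Then $d_0\le2+2m+4MK$, so $\ln d_0\le CTL$. If $t\le4$, then $h_i\le4$ and $Y=0$.

At any point, at most two blocks per index $i$ have nonzero derivatives, and these have $j\le h_i+1$. Together with $h_i\ge-2$, this shows that $\iota$ is tame.

We claim that

$$\Delta:=|\iota(\tilde\xi)-\iota(\xi)|\le c\quad\Longrightarrow\quad\|\tilde\xi-\xi\|_\xi\le C\Delta.\tag{13}$$

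Each of $t,\phi,x_1,x_2$ changes by at most $\Delta$. This suffices for $x_i$ if $h_i(\xi)\le5$.

Otherwise, let $j$ be a nearest integer to $h_i(\xi)$. Block $(i,j)$ has norm one at $\xi$, so its norm at $\tilde\xi$ is at least $1-\Delta$. Hence $|\Phi(e^jx_i)-\Phi(e^j\tilde x_i)|\le2\Delta$. Since $e^j|x_i-\tilde x_i|\le e^K$, (12) gives $e^j|x_i-\tilde x_i|\le C\Delta$. This proves (13).

Letting $\tilde\xi\to\xi$ also gives $|\iota'(\xi)v|\ge c\|v\|_\xi$.

*Step 3: The projection.* This is the usual tubular neighborhood argument, with constants independent of the dimension. Nearest points exist because $\iota(\xi)$ contains $\xi$ among its coordinates.

Let $\iota(\xi_0)$ be nearest to $\theta$, where $\varrho(\theta)<\varrho_0$, and work in the fixed norm $\|\cdot\|_{\xi_0}$. By (13), all nearest points of all $\tilde\theta$ with $|\tilde\theta-\theta|\le\varrho_0$ come from the interior of a ball of radius $C\varrho_0$ around $\xi_0$. On this ball, the Hessian of $\xi\mapsto\frac12|\tilde\theta-\iota(\xi)|^2$ is

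$$H=\iota'^\top\iota'-\langle\tilde\theta-\iota,\iota''\rangle\succeq(c-C\varrho_0)I.$$

For small $\varrho_0$, the minimizer is therefore unique and $\|H^{-1}\|\le C$.

The implicit function theorem applies to $\iota'(\xi)^\top(\theta-\iota(\xi))=0$ and gives $\xi'=H^{-1}\iota'^\top$. Further differentiation expresses the derivative of $\xi$ of order $s\le q$ through $H^{-1}$, the vector $n$, lower derivatives of $\xi$, and derivatives of $\iota$ of order at most $s+1$. Induction proves (a).

The first three identities in (b) follow from the first-order condition and the formula for $\xi'$. The final bound follows from $\xi'\iota'-I=H^{-1}\langle n,\iota''\rangle$. ∎

## Appendix C
## Proof of Lemma 3

*Step 1: Derivative bounds.* We first show that $G_{D,u}$ is tame on $\{t\ge L+4\}$. Consider summand $j$ in (7). It vanishes locally unless the point is in the support of $\chi_j$ and $P_j\le4$. At such a point,

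$$h_j=\bar t+2L,\qquad |w|\le2,\qquad |Dr_j|\le2/\delta,\qquad \|D\|=\delta^{-2}.$$

A displacement of $(x_1,x_2)$ of local norm one changes $w$ by at most $2/L$ and changes $r_j$ by at most $\delta^2/L$. It follows that $|w|^2$ and $\langle r_j,Dr_j\rangle$ have bounded values and bounded first and second derivatives in $(x_1,x_2)$.

For the cross term $Z=\alpha\langle w,Dr_j\rangle$, the first derivative is at most

$$\delta L\left(\frac2L\cdot\frac2\delta+2\delta^{-2}\cdot\frac{\delta^2}{L}\right)\le6,\tag{14}$$

and the second is at most $4\delta/L$. If $|\alpha Q_j|>2$, then $\sigma(\alpha Q_j)$ is locally constant and $Z$ plays no role. Otherwise $|Z|\le C$, since $\beta_i\ge1$.

Each of these three quantities is $\lambda(t)^2$ times a quadratic polynomial in $(x_1,x_2)$. The derivatives of $\lambda^2$ up to order $q+1$ are at most $C\lambda^2$. All mixed derivatives are therefore bounded, and the chain rule proves the claim.

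For $G_{I,u}$, both $w$ and $r_j$ have norm at most $2$ on the relevant support, and they change by at most $2/L$ under a unit displacement. Thus $G_{I,u}$ is tame everywhere.

By (8), $G_z$ is bounded and tame. Lemma 2(a) and the chain rule now give the derivative bounds for (9).

*Step 2: Values.* Fix $\xi$, and compare summand $j$ of $G_{D,u}$ with that of $G_{I,u}$.

- If $|w|\ge2$, both vanish.
- If $|w|<2$ and $|r_j|\le3$, the summand is a $C$-Lipschitz function of $(P_j,Q_j)$. Lemma 1(a) bounds the expected absolute difference by $C\delta^3$.
- If $|r_j|>3$, the ideal summand vanishes. The sample summand is bounded, and it vanishes unless $\langle r_j,Dr_j\rangle<4<|r_j|^2/2$. By Lemma 1(a), this has probability at most $4\delta^6$.

Hence $\mathbb E|G_{D,u}(\xi)-G_{I,u}(\xi)|\le C\delta^3$.

Where $\nu<1$, we have $\lambda\le e^5/\delta$. Since $G_{I,u}$ is a $C$-Lipschitz function of $(r_1,r_2)$, at such points
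$$|G_{I,0}-G_{I,u}|\le C\lambda|u|\le C\delta^3.$$
Finally, $|V_0-V_u|\le C\delta^5$. Therefore $\sup|F_u-F_u^\circ|\le C\delta^3$.

*Step 3: Gradients.* The Hessian of $F_u-F_u^\circ$ is bounded by $C$. A Taylor expansion with step $\delta^{3/2}$ in any unit direction bounds the corresponding directional derivative by $C\delta^{3/2}$. ∎

## Appendix D
## Proof of Lemma 4

We choose $\varrho_1$, then $\kappa$, then $c_*$ sufficiently small, and finally require $\delta$ to be sufficiently small.

Write $G=G_{I,u}$ and $\Gamma=\sum_j\chi_jS(4-P_j)$, with $D$ replaced by $I$. Where $\Gamma>0$, we have $Q\le40$, so $\sigma(\alpha Q)=\alpha Q$. Consequently,

$$G=1+\Gamma\cdot(3+2\alpha\bar t-\alpha Q),\tag{15}$$

and the last factor is positive where $\Gamma>0$. Where $\Gamma=0$, the first derivative of $\Gamma$ also vanishes.

Put $X=(x_1-u,x_2-u)$. Each of $P_1,P_2,Q$ is $\lambda^2$ times a nonnegative quadratic form in $X$. This gives three facts.

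- **(F1)** $\partial_tG\le2\alpha\max\{0,1-Q\}$, because $\partial_t\Gamma\le0$.
- **(F2)** $G$ is nonincreasing along rays from the origin in the variable $X$.
- **(F3)** If $Q<1$, then $P_j\le3Q<3$, so $G=4+2\alpha\bar t-\alpha Q$ near the point.

Now suppose that $|\nabla F_u^\circ(\theta)|\le c_*\delta$.

*Step 1: The point lies in the tube.* If $\varrho(\theta)\ge\varrho_1$, then $\nabla F_u^\circ=\nabla V_u$. For small $c_*$, its ambient $t$ and $y$ components force $|t|\le1$ and $|y|<\varrho_1$. But $(t,\phi,x_1,x_2,0)$ then belongs to the image of $\iota$, which is a contradiction.

From now on, $t,\phi,x_1,x_2$ denote the components of $\xi=\xi(\theta)$, and $\varrho=\varrho(\theta)$.

*Step 2: Normal and tangential derivatives.* We have $|\nabla V_u|\le2\alpha$ and $\|\nabla^2V_u\|\le\alpha$. Differentiating along $n$, and using Lemma 2(b) and $G\ge1$, gives

$$|B'(\varrho)|\le3\alpha.\tag{16}$$

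This also holds when $\varrho=0$, since $B'(0)=0$.

Freeze the number $B_0=B(\varrho)$, and define the latent function $g=V_u\circ\iota+B_0G$. Let $E=\xi'(\theta)\iota'(\xi)$. By Lemma 2(b), every latent vector $v$ satisfies

$$\begin{aligned}
\langle\nabla F_u^\circ(\theta),\iota'v\rangle&=\langle\nabla V_u(\theta),\iota'v\rangle+B_0G'(\xi)Ev\\
&=g'(\xi)Ev+O(\alpha\varrho\|v\|_\xi).
\end{aligned}$$

For small $\varrho_1$, we have $\|E-I\|_\xi\le1/2$. Hence, in the dual local norm,

$$\|g'(\xi)\|\le C_0(c_*\delta+\alpha\varrho).\tag{17}$$

Split $g=g_0+g_1$, where $g_0=-\alpha\sqrt{1+t^2}+B_0G$. Tameness of $\iota$ gives $\|g_1'\|\le C_0\kappa\delta$. The constant $C_0$ does not depend on $\varrho_1$, $\kappa$, or $c_*$.

*Step 3: The point is close to the center of the tube.* Suppose that $B_0<0.01$, so that $\varrho\ge\varrho_1/2$.

If $t\ge2$, then $t/\sqrt{1+t^2}>0.89$. By (F1), $\partial_tg\le-0.87\alpha+C_0\kappa\delta$, which contradicts (17).

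If $t<2$, then $Y$ vanishes near $\xi$, so $n=(0,y)$. The derivative of $F_u^\circ$ along $n/\varrho$ is at most $-\kappa\delta\varrho/\sqrt{1+\varrho^2}$. This is below $-c_*\delta$, which is again a contradiction.

Thus $B_0\ge0.01$. Since $|B'(\varrho)|\ge2B(\varrho)\varrho/\varrho_1^2$, (16) gives $\varrho\le150\alpha\varrho_1^2$. Using $\alpha^2=o(\delta)$, we obtain

$$B_0\ge0.99,\qquad \|g'(\xi)\|\le2C_0c_*\delta,\qquad \|g_0'(\xi)\|\le\zeta\delta,\tag{18}$$

where $\zeta=C_0(2c_*+\kappa)$ is as small as desired.

*Step 4: The depth is at least two.* Suppose that $t<2$. The local norm is then within a constant factor of the Euclidean norm, and
$$g_1=-\kappa\delta\big(1+\sqrt{1+|X|^2}\big).$$

If $|X|\ge1$, then (F2) shows that the derivative of $g$ along $X/|X|$ is at most $-\kappa\delta/\sqrt2$. This contradicts (18).

Hence $|X|<1$ and $Q\le2e^4/L^2\le0.1$. By (F3),

$$\partial_tg_0=\alpha\left(-\frac{t}{\sqrt{1+t^2}}+2B_0\frac{d\bar t}{dt}(1-Q)\right).\tag{19}$$

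For $t\le-1$, the first term in parentheses exceeds $0.7$ and the second is nonnegative. For $-1\le t<2$, the sum exceeds $-0.9+1.78$. Both cases contradict (18).

*Step 5: The clock cannot stall.* We now have $t\ge2$. If $Q\ge1$, then (F1) gives $\partial_tg_0\le-0.89\alpha$, contradicting (18). Thus $Q<1$, and (F3) and (19) apply.

Suppose that $t\le T$. Equations (18) and (19) give $2B_0(1-Q)\le1.1$. It follows that $Q\ge0.4$, and hence

$$|r_1|^2+|r_2|^2\ge0.2.\tag{20}$$

The derivative in the clock variable is

$$\partial_\phi g_0=-B_0\delta\big(\beta_1'|r_1|^2+\beta_2'|r_2|^2\big).\tag{21}$$

If $\phi/L\notin I_1\cup I_2$, both derivatives $\beta_i'$ equal $-1$. Then (20) and (21) give $\partial_\phi g_0\ge0.19\delta$, contradicting (18).

If $\phi/L\in I_i$, then $h_i=\bar t$. The dual norm of the derivative of $g_0$ in $x_i$ is

$$2B_0\alpha\beta_i\lambda e^{-h_i}|r_i|=2B_0\delta\beta_i|r_i|.$$

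By (18), $|r_i|\le\zeta$. The other weight has derivative $-1$, so (20) and (21) give

$$\partial_\phi g_0\ge0.99\,\delta\,(0.2-C\zeta^2)>\zeta\delta.$$

This also contradicts (18).

Therefore $t>T$ and $Q<1$. By (6), $|x_1-u|<1/\lambda\le Le^{-T}$. ∎
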